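# The Complexity of Null-Based Repairs under Null-Sensitive Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Bravo define the solutions of a peer through repairs that take into account how much information a tuple with SQL nulls carries. Using referential constraints, they prove that recognizing a solution is coNP-complete, and that membership in the *core*, the intersection of the solutions, is $\Pi^P_2$-complete. We study functional dependencies that, like their keys, distinguish a null from a value on the right-hand side. Two such dependencies on one four-column table already give both lower bounds, although both problems are first-order definable on null-free data. We then locate the boundary by explicit criteria. For every set of such dependencies, recognizing a repair is first-order definable, PTIME-complete or coNP-complete. For every transitively closed set, core membership is first-order definable, PTIME-complete, coNP-complete or $\Pi^P_2$-complete. The hardness parts of these two classifications assume one column that no dependency mentions.

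## 1 Introduction

In the peer data exchange systems (PDESs) of Bertossi and Bravo (2017), a peer with inconsistent data considers its *null-based repairs*, and hands their intersection to its neighbors. These repairs compare tuples by information content. The purpose is to prefer a null to an invented value when a referential constraint is enforced. However, the comparison also applies to deletions: losing a tuple is better than losing a more informative version of it.

**Example 1.1.** A peer stores the table below, with the functional dependencies (FDs) *Emp* → *Dept* and *Proj* → *Site*. Rows for the same project must have the same site or must all have a null site, and similarly for employees.

| | Emp | Dept | Proj | Site |
|---|---|---|---|---|
| $u_1$ | ann | *null* | p | *null* |
| $u_2$ | bob | *null* | p | *null* |
| $s_1$ | ann | hr | p | rome |
| $s_2$ | bob | it | p | rome |
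| $s_3$ | bob | it | p | oslo |

The set $\{u_1,u_2\}$ is a maximal consistent subset. It is not a null-based repair, because $\{s_1,s_2\}$ improves on it. Neither row can be replaced on its own, and the two replacements must agree. If $s_2$ were absent, $\{u_1,u_2\}$ would be a repair. □

Bertossi and Bravo show that checking solutions is coNP-complete and that core membership is $\Pi^P_2$-complete (their Propositions 5.1 and 5.2). Both reductions use referential constraints. In their Section 6.2, they derive a coNP bound for query answering when the logic program that specifies the solutions is head-cycle free, as it is for FDs. This suggests that their upper bounds improve once referential constraints are dropped.

We determine how far that is true for FDs read as in the example.

(a) Both problems keep their full complexity for one peer, one table with four attributes, and two FDs. With fewer attributes or fewer FDs, repair checking takes polynomial time.

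(b) For every FD set, repair checking is first-order definable, PTIME-complete or coNP-complete.

(c) For every transitively closed FD set, core membership is first-order definable, or complete for PTIME, coNP or $\Pi^P_2$. The boundary between coNP and $\Pi^P_2$-completeness also holds for minimal covers.

(d) Unless NP = coNP, non-disjunctive repair programs can be built in polynomial time exactly in the tractable cases of (b).

The upper bounds hold for all tables. The lower bounds in (b)–(d) assume a *spare* attribute, one that occurs in no FD.

Section 2 fixes the setting, and Sections 3–6 present (a)–(d). Section 7 reviews earlier work and Section 8 concludes. Appendix A shows that the main assumptions matter, and Appendix B contains the proofs.

## 2 The Basic Scenario

A *schema* $(U,F)$ has one predicate $R$ with attribute set $U$, and a set $F$ of FDs $X\to A$, where $\emptyset\ne X\subseteq U$ and $A\in U\setminus X$. We discard $X\to A$ if $F$ contains some $Y\to A$ with $Y\subsetneq X$. An instance is a finite set of tuples, which may contain *null*. Each FD stands for the universal closures of

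$$R(\bar x,z_1,\bar u)\wedge R(\bar x,z_2,\bar v)\to z_1=z_2,\tag{1}$$

$$R(\bar x,z_1,\bar u)\wedge R(\bar x,z_2,\bar v)\to \mathit{IsNotNull}(z_1)\vee \mathit{IsNull}(z_2),\tag{2}$$

where $\bar x$ fills the attributes $X$, and $z_1,z_2$ fill $A$. Bertossi and Bravo use these two sentences for the functional part of a key (their Example 4.7). Under their semantics, the sentences have the following meaning, which is that of Lien (1982) and Atzeni and Morfuni (1986).

Let $\mathrm{def}(t)$ be the set of attributes on which $t$ is not null. Let $\mathrm{ag}(s,t)$ be the set on which $s$ and $t$ have the same non-null value. From now on, equalities between values treat *null* as an ordinary constant. Tuples $s,t$ *conflict* if some $X\to A\in F$ has $X\subseteq\mathrm{ag}(s,t)$ and $s[A]\ne t[A]$. Otherwise they are *compatible*. An instance is *consistent* if its tuples are pairwise compatible.

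For $Z\subseteq U$, put
$$\partial Z=\{A\notin Z : X\to A\in F\text{ for some }X\subseteq Z\},\qquad Z^+=Z\cup\partial Z.$$
Thus $Z^+$ applies the FDs only once. Two tuples $s,t$ are compatible iff both are null on $\partial\,\mathrm{ag}(s,t)$. We write $F|Z$ for the FDs all of whose attributes lie in $Z$, and call $Z$ *dependent* if $F|Z\neq\emptyset$. A left-hand side is *minimal* in a set of FDs if it properly contains no left-hand side of that set.

We write $s\sqsubseteq t$, and say that $t$ is *above* $s$, if $t$ coincides with $s$ on $\mathrm{def}(s)$. The strict version is $\sqsubset$, and $\Delta$ denotes symmetric difference. The restricted chase of Bertossi and Bravo adds nothing under (1) and (2), so their Definitions 5.3 and 5.4 read as follows.

**Definition 2.1.** $K\le_D J$ holds if either $J\not\subseteq D$, or every $s\in\Delta(D,K)$ has some $s'\in\Delta(D,J)$ such that $s\sqsubseteq s'$ and, when $s\ne s'$, $s'\notin\Delta(D,K)$. We write $K<_DJ$ if $K\le_DJ$ but not $J\le_DK$. A *(null-based) repair* of $D$ is a consistent $J$ for which there is no consistent $K<_DJ$. The *core* of $D$ is the intersection of its repairs. □

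For a PDES with a single peer, the neighborhood solutions are these repairs. The two decision problems of Bertossi and Bravo become:

- **NeighborhoodSol**: given $D$ and $J$, is $J$ a repair of $D$?
- **InLocalCore**: given $D$ and $t$, is $t$ in the core of $D$?

The schema is fixed, and reductions use logarithmic space. A problem is *in FO* if a first-order formula over its input, with the constant *null*, defines it. On null-free data both problems are in FO, since the repairs are the maximal consistent subsets and the core consists of the tuples without conflicts.

**Definition 2.2.** $K$ *covers* $S$ if every tuple of $S$ has a tuple of $K$ above it. A set $S\subseteq D$ *admits* $t$ if some consistent $K\subseteq D$ contains $t$ and covers $S$. □

**Proposition 2.1.** (a) $J$ is a repair of $D$ iff $J$ is a consistent subset of $D$ that admits no tuple of $D\setminus J$.

(b) A tuple is in the core of $D$ iff every consistent $S\subseteq D$ admits it. □

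Admission is in NP. Hence NeighborhoodSol is always in coNP, and InLocalCore is always in $\Pi^P_2$.

## 3 Hardness with Two Dependencies

The simultaneous replacement in Example 1.1 can encode the search for a satisfying assignment.

**Proposition 3.1.** For $R(A,B,C,E)$ with $F=\{A\to B,\ C\to E\}$, NeighborhoodSol is coNP-complete and InLocalCore is $\Pi^P_2$-complete. This holds even if $A$ and $C$ are never null. □

No spare attribute is needed here. There are also no insertions, no mappings between peers and no differences in trust.

## 4 Complexity of Neighborhood Solutions

Two patterns in $F$ govern repair checking.

**Definition 4.1.** (a) A *hinge* is a triple $(Z,B,C)$, where $Z$ is dependent, $B$ and $C$ are distinct attributes outside $Z^+$, and $C\in(Z\cup\{B\})^+$.

(b) A *crossing* consists of a set $V\subseteq U$, minimal left-hand sides $X_1,X_2$ of $F|V$, and attributes $B_1\in X_1\setminus X_2$ and $B_2\in X_2\setminus X_1$, neither of which is a right-hand side in $F|V$. □

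In a hinge, an FD inside $Z$ forces many tuples to be replaced together, and a second FD lets their replacements conflict. In a crossing, one replacement can force another, alternately through $X_1$ and $X_2$.

**Proposition 4.1.** Let $(U,F)$ be any schema with a spare attribute. Then NeighborhoodSol is:

(a) coNP-complete if $F$ has a hinge;

(b) PTIME-complete if $F$ has a crossing but no hinge;

(c) in FO if $F$ has neither.

The upper bounds also hold without a spare attribute. □

A hinge needs at least four attributes and two FDs. Thus the schema of Proposition 3.1 is as small as possible, unless PTIME = NP.

## 5 Complexity of the Core and Peer Consistent Answers

With nulls, $A\to B$ and $B\to C$ do not imply $A\to C$, so classically equivalent FD sets can behave differently. We consider two normal forms.

**Definition 5.1.** $F$ is *reduced* if none of its left-hand sides is dependent. It is *transitively closed* if $(Z^+)^+=Z^+$ for every $Z\subseteq U$. □

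Minimal covers are reduced, because a dependent left-hand side has an extraneous attribute. Transitively closed sets are reduced too. Indeed, if $X\to A$ and $Y\to C$ are in such a set and $X\cup\{A\}\subseteq Y$, then $C\in(Y\setminus\{A\})^+$, so $Y\to C$ would have been discarded. Every FD set is classically equivalent to a transitively closed one with the same spare attributes.

**Proposition 5.1.** (a) If $F$ has no hinge, InLocalCore is in coNP. So is peer consistent answering of every fixed conjunctive query.

(b) If $F$ is reduced and has a hinge, and there is a spare attribute, InLocalCore is $\Pi^P_2$-complete. □

One more pattern completes the classification for transitively closed sets.

**Definition 5.2.** Let $W$ be the set of right-hand sides of $F$. A *gap* is a pair $X,Y$ of minimal left-hand sides of $F$ with $X\setminus W\ne Y\setminus W$ and $W\not\subseteq X\cup Y$. □

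**Proposition 5.2.** Let $F$ be transitively closed and without a hinge, and let there be a spare attribute. Then InLocalCore is:

(a) coNP-complete if $F$ has a gap;

(b) PTIME-complete if $F$ has a crossing but no gap;

(c) in FO if $F$ has neither.

The upper bounds also hold without a spare attribute. □

**Example 5.1.** All five combinations occur for transitively closed sets. A spare attribute is assumed for the lower bounds.

| $F$ | Deciding patterns | NeighborhoodSol | InLocalCore |
|---|---|---|---|
| one FD; any set of keys; $\{AB\to C,\ C\to A\}$ | none | FO | FO |
| $\{A\to B,\ A\to C,\ B\to C\}$ | gap | FO | coNP-complete |
| $\{AB\to C,\ CE\to B\}$ | crossing | PTIME-complete | PTIME-complete |
| $\{A\to C,\ B\to C\}$ | crossing, gap | PTIME-complete | coNP-complete |
| $\{A\to B,\ AC\to E\}$ | hinge | coNP-complete | $\Pi^P_2$-complete |

□

## 6 Answer Set Programs and the Repairs

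For (1) and (2), the disjunctive rules of the solution program of Bertossi and Bravo only delete tuples, and their bodies do not depend on deletions. The program is therefore head-cycle free. By Proposition 3.1, the coNP bound inferred from this property fails for these constraints, unless the polynomial hierarchy collapses. The next example shows why.

**Example 6.1.** Let $D=\{R(a,\mathit{null}),R(a,b)\}$ and $F=\{A\to B\}$. The only repair is $\{R(a,b)\}$. The program rule for (2) deletes either tuple, so a second stable model yields $\{R(a,\mathit{null})\}$. Thus the correspondence between stable models and solutions (their Proposition 6.1) fails for (2) on data with nulls. □

Call a ground program *exact for* $D$ if its stable models, restricted to designated atoms for the tuples of $D$, are precisely the repairs of $D$.

**Corollary 6.1.** Assume NP ≠ coNP, and let $(U,F)$ have a spare attribute. Exact non-disjunctive programs can be computed from $D$ in polynomial time iff $F$ has no hinge. The same holds for head-cycle-free programs. □

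## 7 Related Work

Repairs and consistent answers are due to Arenas et al. (1999). Chomicki and Marcinkowski (2005) reach $\Pi^P_2$ for deletion repairs by combining FDs with inclusion dependencies. Null-based repairs originate in (Bravo and Bertossi 2006). Laurent and Spyratos (2023) treat FDs with nulls under a different semantics, which does not use repairs.

The closest work concerns the *globally optimal* repairs of Staworko et al. (2012), where a priority relation between tuples is part of the input. They prove coNP-completeness of repair checking and $\Pi^P_2$-completeness of query answering. They also use the schema of Proposition 3.1 for a coNP lower bound. For priorities between conflicting tuples, Fagin et al. (2015) prove that repair checking is polynomial if the FDs are equivalent to one FD or two keys, and coNP-complete otherwise.

The proof of Proposition 2.1 shows that our repairs are the globally optimal ones for the priority given by $\sqsubset$ on conflicting tuples. The earlier lower bounds do not transfer, because a reduction can no longer choose the priority independently of the data. The boundary indeed moves: three keys, and $\{A\to C,B\to C\}$, are hard in that setting and tractable here.

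## 8 Conclusions

The information order alone, acting on deletions, gives null-based repairs their full worst-case complexity under the FDs (1)–(2). Given a spare attribute, the coNP bound for repair checking can be improved exactly when there is no hinge. For reduced sets the same is true of the $\Pi^P_2$ bound for the core. Both statements assume that the polynomial hierarchy does not collapse.

We have not classified tables without a spare attribute, tables with arbitrary NOT NULL constraints, or the core for all FD sets that are not transitively closed.

## Appendix A Discussion

### A.1 On sentence (2)

Suppose FDs are expressed by (1) alone. If $u$ conflicts with $s$, then every tuple above $u$ also conflicts with $s$. A maximal consistent subset therefore cannot be improved, and both problems are in FO. Our lower bounds need (2).

### A.2 On the spare attribute

The set $\{A\to B,\ AC\to E\}$ has a hinge. Nevertheless, on $U=\{A,B,C,E\}$ we can test in polynomial time whether a consistent $J$ admits $t$.

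If $t[A]$ is null, the answer is yes. Otherwise only tuples with $A$-value $t[A]$ matter. Those of $J$ must have $B$-value *null* or $t[B]$, and they must be covered from the set $G$ of those with $B$-value $t[B]$.

A maximal consistent subset of $G$ contains all tuples with null $C$, and selects one available $E$-value for each non-null $C$-value. The tuple $t$, if its $C$-value is non-null, fixes one selection. So does each tuple of $J$ with non-null $C$ and $E$. A tuple with null $E$ only needs its $C$-value, if any, to occur in $G$. The remaining tuples request $E$-values. The requests not yet met must be assigned to distinct $C$-values whose selection is still free. This is bipartite matching.

### A.3 On reduced sets

The set $\{A\to B,\ ABC\to E\}$ has a hinge but is not reduced. With a spare attribute, its InLocalCore problem is NP-complete. Hardness is Lemma B.6.

For membership, we may again assume that all tuples have the non-null $A$-value $t[A]$. A consistent set then has a common $B$-value. The tuples with null $B$ form one consistent set $S_0$. If $S_0$ admits $t$, so do its subsets, so one NP test handles all of them. Every non-null $B$-value must equal $t[B]$. Among the tuples with that value, what remains is core membership for the single FD $C\to E$, which is in FO.

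## Appendix B Proofs of Results

**Lemma B.1.** If $u$ conflicts with $s$, $u\sqsubseteq r$, and $r$ is compatible with $s$, then $\mathrm{ag}(r,s)$ is dependent and $u$ conflicts with $r$.

*Proof.* Let $u,s$ violate $X\to A$. All three tuples have the same non-null values on $X$, so $r[A]=s[A]\ne u[A]$. As $u\sqsubseteq r$, the value $u[A]$ is null and $r[A]$ is not. Hence $X\cup\{A\}\subseteq\mathrm{ag}(r,s)$, and $u,r$ violate $X\to A$. □

**Proof of Proposition 2.1.** Let $J\not\subseteq D$ be consistent. Then $J\cap D\le_DJ$. The converse fails: a tuple of $J\setminus D$ would need a strictly larger tuple that is in $D\setminus J$ but not in $\Delta(D,J)$. So repairs are subsets of $D$. An instance not contained in $D$ is never strictly closer than another, so only subsets of $D$ need to be compared.

For $J,K\subseteq D$, the relation $K\le_DJ$ says:

$$\text{every }s\in J\setminus K\text{ has some }s'\in K\setminus J\text{ with }s\sqsubset s'.\tag{3}$$

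Put $w(J)=\sum_{s\in J}(|D|+1)^{|\mathrm{def}(s)|}$. If (3) holds and $K\ne J$, then $w(K)>w(J)$, since a heaviest tuple of $K\setminus J$ outweighs all of $J\setminus K$. Thus $K<_DJ$ iff (3) holds and $K\ne J$.

(a) If $K<_DJ$, then $K$ covers $J$ and has a tuple outside $J$. Conversely, let $K$ witness that a consistent $J$ admits some $t\notin J$. Add to $K$ all tuples of $J$ that are compatible with every tuple of $K$. The result $K'$ is consistent. Each $u\in J\setminus K'$ conflicts with a tuple of $K$ and lies below some $r\in K$. By Lemma B.1, $u$ conflicts with $r$, so $r\notin J$. Hence $K'<_DJ$.

(b) Given a consistent $S\subseteq D$, take a consistent subset of $D$ of maximum weight that covers $S$. Covering is transitive, so this subset is a repair. Thus $S$ admits every tuple of the core. Conversely, a repair that admits $t$ contains $t$, by (a). □

**Proof of Proposition 3.1.** We reduce from the truth of $\Phi=\forall\bar p\,\exists\bar q\,\psi$, where $\psi$ is in CNF with nonempty clauses. This problem is $\Pi^P_2$-complete (Stockmeyer 1976).

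Add a variable $v_0$ whose only permitted value is 1, and add to $\psi$ the unit clause $c_0=(v_0)$. The other variables have the permitted values 0 and 1. For every universal variable $p$, introduce a separate auxiliary clause $c_p=(p\vee\neg p)$. The instance $D$ contains:

- *blank* tuples $(v,\mathit{null},c,\mathit{null})$, for every variable $v$ and every clause $c$ of $\psi$;
- *choice* tuples $(p,\mathit{null},c_p,\ell)$, for every universal $p$ and $\ell\in\{p,\neg p\}$;
- *total* tuples $(v,b,c,\ell)$, for every variable $v$, permitted value $b$, clause $c$ (auxiliary or not) and literal $\ell\in c$, unless $v=b$ falsifies $\ell$.

Let $t=(v_0,1,c_0,v_0)$. We show that $t$ is in the core iff $\Phi$ is true.

Suppose $t$ is in the core, and let $\alpha$ be an assignment to $\bar p$. The blank tuples and the choice tuples whose literal is true under $\alpha$ form a consistent set. Some consistent $K\ni t$ covers it.

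For each clause $c$ of $\psi$, a tuple of $K$ above $(v_0,\mathit{null},c,\mathit{null})$ has $B=1$, so it is total. Hence all tuples of $K$ with $C=c$ carry the same literal $\ell(c)$. Every blank tuple is therefore covered by a total one, and each variable $v$ gets a unique value $\beta(v)$ in $K$. Taking for $v$ the variable of $\ell(c)$ shows that $\beta$ satisfies $c$. The choice tuples are also covered by total tuples, so $\beta$ extends $\alpha$. Thus $\Phi$ is true.

Conversely, let $\Phi$ be true and let $S\subseteq D$ be consistent. The set $S$ pairs each $c_p$ with at most one literal. Choose a model $\beta$ of $\psi$ that makes these literals true, and a true literal $\ell(c)$ in every clause. Replace each non-total tuple of $S$ with $A=v$ and $C=c$ by $(v,\beta(v),c,\ell(c))$, and add $t$. The result is a subset of $D$ that covers $S$. It is consistent, for three reasons:

- The tuples of $S$ for a given variable, or for a given clause of $\psi$, are either all kept or all replaced.
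- The literal paired with $c_p$ does not change.
- The variable $v_0$ has only one value, and $c_0$ has only one literal.

So $S$ admits $t$.

For NeighborhoodSol, let $\bar p$ be empty and let $J$ be the set of blank tuples. If $\psi$ is satisfiable, $J$ admits $t$. If $J$ admits any total tuple, the first argument, started from that tuple's variable instead of $v_0$, produces a model of $\psi$. Thus $J$ is a repair iff $\psi$ is unsatisfiable. □

### B.1 An elimination procedure

An *enclosure* of $t\in D$ is a consistent set $G\subseteq D$ that contains $t$ and has the following property: if $r\in D$ is compatible with some $s\in G$ and $\mathrm{ag}(r,s)$ is dependent, then $r\in G$.

Fix an enclosure $G$. For $u\in D$, let $\mathrm{up}(u)$ be the set of tuples of $G$ above $u$, and let $\mathrm{cf}(u)$ be the set of tuples of $G$ that conflict with $u$. For any $S\subseteq D$, consistent or not, put
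$$H_0=G,\qquad H_{i+1}=H_i\setminus\bigcup\{\mathrm{cf}(u): u\in S,\ \mathrm{up}(u)\cap H_i=\emptyset\}.$$
We say that these tuples $u$ *fire* in round $i+1$. This is the usual propagation for Horn clauses. Its limit $H(S)$ is computable in polynomial time, and can only shrink when $S$ grows.

**Lemma B.2.** A consistent $S\subseteq D$ admits $t$ iff $t\in H(S)$.

*Proof.* Every $u\in S$ that conflicts with a tuple of $H(S)$ lies below a tuple of $H(S)$. Hence $H(S)$, together with the tuples of $S$ compatible with all of it, is a consistent set that covers $S$.

Conversely, let $K$ witness that $S$ admits $t$. We show $K\cap G\subseteq H_i$ by induction. Let $u\in S$ conflict with $s\in K\cap G$, and take $r\in K$ above $u$. By Lemma B.1, $r\in K\cap G\subseteq H_i$. So $u$ does not fire in round $i+1$. □

**Lemma B.3.** Suppose $F$ has no hinge and $Z$ is dependent. Then every $Y\to C\in F$ with $Y\cap\partial Z=\emptyset$ has $C\in Z^+$.

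*Proof.* Add the attributes of $Y\setminus Z$ to $Z$ one at a time. Suppose the current set $Z'$ has $\partial Z'=\partial Z$, and $B$ is added next. Then $B\notin (Z')^+$, so $\partial Z'\subseteq\partial(Z'\cup\{B\})$. Any further element $C'$ of the latter set would give a hinge $(Z',B,C')$. Hence $\partial(Z\cup Y)=\partial Z$. Since $C\notin Y$, the claim follows. □

If $\mathrm{def}(t)$ is not dependent, put $G_t=\{t\}$, which is clearly an enclosure. Otherwise put $N=\partial\,\mathrm{def}(t)$ and $V=U\setminus N$. Let $W_t$ be the set of right-hand sides of the FDs whose left-hand side is contained in $V$, and put
$$G_t=\{s\in D: s[W_t]=t[W_t]\}.$$

**Lemma B.4.** If $F$ has no hinge, $G_t$ is an enclosure of $t$.

*Proof.* Let $\mathrm{def}(t)$ be dependent. By definition and by Lemma B.3, $N\subseteq W_t\subseteq\mathrm{def}(t)\cup N$. So the tuples of $G_t$ are null on $N$ and non-null on $W_t\setminus N$. An FD violated by two of them would have its left-hand side in $V$, and hence its right-hand side in $W_t$, where they coincide. Thus $G_t$ is consistent.

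Let $r$ be compatible with $s\in G_t$, and let $Z=\mathrm{ag}(r,s)$ be dependent. Since $Z\subseteq V$, we have $\partial Z\subseteq W_t$. Since $s$ is null on $\partial Z$, we get $\partial Z\subseteq N$. Lemma B.3 now gives $W_t\subseteq Z^+$. The tuples $r$ and $s$ coincide on $Z^+$, so $r\in G_t$. □

**Lemma B.5.** If $F$ has no hinge and no crossing, then for every $S\subseteq D$ the elimination in $G_t$ removes nothing after round $|U|+2$.

*Proof.* We may assume that $\mathrm{def}(t)$ is dependent. The right-hand sides of $F|V$ form the set $W_t\cap V$. As there is no crossing, the sets $X\setminus W_t$, for minimal left-hand sides $X$ of $F|V$, form a chain under inclusion.

Let $\mathrm{up}(u)$ and $\mathrm{cf}(u)$ both be nonempty. Then $u\notin G_t$, and on each attribute of $W_t$ the tuple $u$ is null or equal to $t$. We claim that $s\in G_t$ conflicts with $u$ iff $\mathrm{ag}(u,s)$ contains a left-hand side of $F|V$.

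If $u,s$ violate $Y\to C$, then $Y\subseteq V$ and $C\in W_t$. Since $u[C]\ne s[C]=t[C]$, the value $t[C]$ is non-null, and so $C\in V$. Conversely, let $X\to A\in F|V$ with $X\subseteq\mathrm{ag}(u,s)$. The value $s[A]$ is non-null. If $u$ and $s$ were compatible, $\mathrm{ag}(u,s)$ would be dependent, and $u$ would be in $G_t$. This proves the claim.

Let $P(u)$ be the smallest of the sets $X\setminus W_t$, where $X$ ranges over the minimal left-hand sides of $F|V$ contained in $\mathrm{def}(u)$. The claim gives
$$\mathrm{up}(u)\subseteq\mathrm{cf}(u)=\{s\in G_t:s[P(u)]=u[P(u)]\}.$$

Suppose $u_k$ removes $s_k$ in round $k\ge2$. Then $u_k$ did not fire earlier. So some $s_{k-1}\in\mathrm{up}(u_k)$ was removed in round $k-1$, say by $u_{k-1}$. Continue down to round 1. The sets $P(u_i)$ are defined for all $i\ge2$.

For $i\ge3$, the tuples $s_i$ and $s_{i-1}$ coincide on $P(u_i)$. They do not coincide on $P(u_{i-1})$, because $s_i$ survived round $i-1$. Hence $P(u_k)\subsetneq\dots\subsetneq P(u_2)$, and $k\le|U|+2$. □

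### B.2 Two reductions

From now on $I$ is a spare attribute. In a description of a tuple, the attributes not mentioned are null. Names of variables, literals, clauses and other objects are non-null constants different from 0. If all tuples are null outside $V\cup\{I\}$, only FDs of $F|V$ can be violated.

**Lemma B.6.** With a hinge and a spare attribute, NeighborhoodSol is coNP-hard and InLocalCore is NP-hard.

*Proof.* Let $(Z,B,C)$ be a hinge. We may assume that $I$ is not in $V=Z\cup\{B,C\}$. As $B,C\notin Z^+$,

$$\text{an FD of }F|V\text{ with left-hand side in }Z\text{ belongs to }F|Z.\tag{4}$$

Choose $X\to A\in F|Z$. Given a CNF formula $\psi$, let $D$ contain:

- $t$, with 0 on $Z$;
- $d_c$, for each clause $c$, with 0 on $Z\setminus\{A\}$ and $I=c$;
- $o_{c,\ell}$, for each $\ell\in c$, with 0 on $Z$, $B=\mathrm{var}(\ell)$, $C=\ell$ and $I=c$.

Call a tuple *full* if it is 0 on all of $Z$. By (4), and because $C\in(Z\cup\{B\})^+$, two full tuples conflict iff they carry complementary literals. The set $J$ of all $d_c$ is consistent. Each $d_c$ conflicts with every full tuple, through $X\to A$.

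So a consistent set that covers $J$ and has a tuple outside $J$ must contain some $o_{c,\ell}$ for every $c$. Its literals satisfy $\psi$. Conversely, given a model of $\psi$, the tuple $t$ and the tuples $o_{c,\ell}$ with true literals show that $J$ admits $t$. Thus $J$ is a repair iff $\psi$ is unsatisfiable.

A consistent subset of $D$ either is contained in $J$, or consists of full tuples and stays consistent when $t$ is added. Hence $t$ is in the core iff $\psi$ is satisfiable. □

**Lemma B.7.** With a crossing and a spare attribute, both problems are PTIME-hard.

*Proof.* We reduce from the monotone circuit value problem, which is PTIME-complete (Goldschlager 1977). Let $g_0$ be the output gate. The *nodes* of side 1 are the gates $g$, and those of side 2 are copies $g'$ of them. Each node owns some *demands*, and each demand lists nodes of the other side:

- A copy $g'$ owns one demand, listing $g$.
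- An OR gate owns one demand, listing the copies of its inputs.
- An AND gate owns one demand per input, listing the copy of that input.
- A constant 0 owns one demand with an empty list.
- A constant 1 owns one demand, listing $g_0'$.

A set of nodes is *self-supporting* if every demand of a member lists a member. If $g_0$ is true, the true gates and their copies form such a set $M$. Conversely, every gate in a self-supporting set is true, by induction from the inputs. If the set is nonempty, following demands leads to a constant 1 and then to $g_0$. So $g_0$ is true.

Take a crossing with $I\notin V$. For each demand $d$ of a node $v$ on side $i$, let $D$ contain:

- $u_d$, with $B_i=v$, 0 on $X_i\setminus\{B_i\}$, and $I=d$;
- $o_{d,w}$, for each $w$ listed by $d$, with $B_i=v$, $B_{3-i}=w$, 0 on the rest of $V$, and $I=d$.

The $o$-tuples are pairwise compatible, because $B_1$ and $B_2$ are not right-hand sides in $F|V$. By minimality of $X_i$, the tuple $u_d$ can conflict only with tuples that have $B_i=v$. A $u$-tuple of this kind coincides with $u_d$ on $V$. An $o$-tuple of this kind does conflict with $u_d$, since it is non-null on all of $V$. In particular, the set $J$ of all $u$-tuples is consistent. Let $t=o_{d,g_0}$, where $d$ is the demand of $g_0'$.

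If a consistent $K\subseteq D$ covers $J$, the nodes in its $o$-tuples form a self-supporting set. So if $g_0$ is false, $J$ is a repair and $t$ is not in the core.

If $g_0$ is true, take any consistent $S\subseteq D$. Remove the tuples $u_d$ whose owner is in $M$, and add all $o$-tuples with both nodes in $M$. The result is consistent, covers $S$ and contains $t$. So $t$ is in the core and $J$ is not a repair. □

### B.3 The classifications

**Proof of Proposition 4.1.** The lower bounds are Lemmas B.6 and B.7. Suppose there is no hinge. By Proposition 2.1 and Lemmas B.2 and B.4, a consistent $J\subseteq D$ is a repair iff every $t\in D\setminus J$ is eliminated from $G_t$ by $J$. This can be tested in polynomial time.

After a finite case distinction on $\mathrm{def}(t)$, the set $G_t$ and each fixed stage $H_i$ are first-order definable from $D$, $J$ and $t$. Lemma B.5 then gives (c). □

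**Proof of Proposition 5.1.** For (a), guess a subset of $D$ that falsifies the query, and check that it is a repair by Proposition 4.1.

For (b), we extend the construction of Lemma B.6 to $\Phi=\forall\bar p\,\exists\bar q\,\psi$. Take $Y\to C\in F$ with $B\in Y\subseteq Z\cup\{B\}$. We choose the FD $X\to A$ of that construction, and a set $P$, as follows.

- *Case 1.* Some $X\to A\in F|Z$ has $A\notin Y$. Use that FD, and put $P=Z\setminus\{A\}$.
- *Case 2.* Otherwise use any FD of $F|Z$, and put $P=Y\setminus\{B\}$. Now $P$ contains no left-hand side of $F|V$. By (4) and the case assumption, the corresponding right-hand side would lie in $Y$, making $Y$ dependent.

In both cases $Y\setminus\{B\}\subseteq P\subseteq Z$. For each literal $\ell$ of a universal variable, add two tuples with $B=\mathrm{var}(\ell)$ and $C=\ell$: the tuple $e_\ell$ with 0 on $P$, and the full tuple $f_\ell$ with 0 on $Z$. Any two tuples with complementary literals conflict, through $Y\to C$.

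Suppose $t$ is in the core, and let $\alpha$ be an assignment to $\bar p$. Let $S$ consist of all $d_c$ and of the $e_\ell$ with $\ell$ true under $\alpha$. Two distinct members of $S$ that are not both $d$-tuples have their set $\mathrm{ag}$ inside $P$. In Case 1 they coincide on $Z$, so they are compatible by (4). In Case 2 no FD of $F|V$ applies to them. Thus $S$ is consistent.

A consistent set that covers $S$ and contains $t$ has some $o_{c,\ell}$ for each $c$. It also carries every literal true under $\alpha$, and no complementary pair. So $\alpha$ extends to a model of $\psi$.

Conversely, let $\Phi$ be true and let $S\subseteq D$ be consistent. Suppose first that $S$ contains a full tuple $s$. By (4), any conflict with $t$ violates an FD of $F|Z$, and is then also a conflict with $s$. So $S\cup\{t\}$ is consistent.

Otherwise $S$ consists of $d$-tuples and $e$-tuples. Choose a model of $\psi$ that makes the literals of $S$ true. Then $t$ and the full tuples with true literals form a consistent set that covers $S$. □

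**Proof of Proposition 5.2.** For a left-hand side $X$, the set $X^+$ is dependent and $\partial(X^+)=\emptyset$. Lemma B.3 gives $W\subseteq X^+$. Therefore

$$r,s\text{ conflict}\iff\mathrm{ag}(r,s)\text{ contains a minimal left-hand side and }r[W]\ne s[W].\tag{5}$$

*(a)* Membership is Proposition 5.1(a). Let $X,Y$ be a gap. By symmetry we may pick $B\in Y\setminus(X\cup W)$. Pick also $E\in W\setminus(X\cup Y)$. By minimality, $X\setminus Y\ne\emptyset$. Put $T=(X\cup Y\cup\{E\})\setminus\{B\}$. Given a CNF formula $\psi$, let $D$ contain:

- $t$, with 0 on $T$;
- $u$, with 0 on $X\cup\{I\}$;
- $o_c$, for each clause $c$, with 0 on $T\cup\{I\}$ and $B=c$;
- $b_{c,\ell}$, for each $\ell\in c$, with 0 on $Y\setminus\{B\}$, $B=c$, $\mathrm{var}(\ell)$ on $X\setminus Y$, and $E=\ell$.

By (5) and the minimality of $Y$, the conflicts are as follows.

- The tuple $t$ and the $o_c$ are pairwise compatible, and all of them conflict with $u$.
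- The tuple $b_{c,\ell}$ conflicts with $o_c$. It is compatible with $t$, with $u$, and with $o_{c'}$ for $c'\ne c$.
- For $c\ne c'$, the tuples $b_{c,\ell}$ and $b_{c',\ell'}$ conflict iff $\ell$ and $\ell'$ are complementary.

The tuples strictly above $u$ are the $o_c$, and no tuple is strictly above a $b$-tuple.

If $\psi$ has a model, let $S$ consist of $u$ and one tuple $b_{c,\ell}$ with a true literal for each clause. Then $S$ is consistent. A consistent set that covers $S$ and contains $t$ would have to contain these $b$-tuples and some $o_c$, which is impossible. So $t$ is not in the core.

If $\psi$ has no model, every consistent $S\subseteq D$ omits all $b_{c,\ell}$ for some $c$. Then $(S\setminus\{u\})\cup\{t,o_c\}$ is consistent and covers $S$. So $t$ is in the core.

*(b) and (c).* The lower bound is Lemma B.7. For the upper bounds, assume there is no gap, and let $t\in D$. If $\mathrm{def}(t)$ is not dependent, Lemma B.1 shows that a set containing a tuple in conflict with $t$ cannot admit $t$. Then $t$ is in the core iff it has no conflicts, which is a first-order condition.

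So let $\mathrm{def}(t)$ be dependent. By (5), $G=\{s\in D:s[W]=t[W]\}$ is an enclosure of $t$. We run the elimination in $G$.

*Claim.* If $u$ and $w$ conflict, and $\mathrm{cf}(u)$ and $\mathrm{cf}(w)$ are nonempty, then $\mathrm{cf}(u)=\mathrm{cf}(w)$.

Notice that $u,w\notin G$. Say that a minimal left-hand side $X$ *fits* $u$ if $X\subseteq\mathrm{def}(u)$ and $u[X\cap W]=t[X\cap W]$. By (5), some $X$ fits $u$. All sets that fit $u$ have the same part outside $W$. Otherwise, as there is no gap, two of them would together contain $W$, and $u$ would be in $G$. Hence
$$\mathrm{cf}(u)=\{s\in G:s[X\setminus W]=u[X\setminus W]\}.$$
The same holds for $w$ and a set $Y$ that fits $w$.

By (5), there are a minimal left-hand side $M\subseteq\mathrm{ag}(u,w)$ and an attribute $E\in W$ with $u[E]\ne w[E]$. Then $E\notin M$ and $E\notin X\cap Y$. By symmetry, assume $E\notin X$. As $X,M$ is not a gap, $X\setminus W=M\setminus W$.

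Suppose $Y\setminus W$ differs from this set. Neither $Y,X$ nor $Y,M$ is a gap, so $W\setminus Y\subseteq X\cap M$. On $W\setminus Y$, the tuples $w$, $u$ and $t$ therefore coincide. On $W\cap Y$, the tuples $w$ and $t$ coincide. This puts $w$ in $G$, a contradiction. So $X\setminus W=Y\setminus W\subseteq M$, and the claim follows.

We now show that $t$ is in the core iff $t\in H(D)$. If $t\in H(D)$, then $t\in H(S)$ for every $S\subseteq D$, and Lemma B.2 applies.

Otherwise take an inclusion-minimal $S\subseteq D$ with $t\notin H(S)$. Each $u\in S$ has $\mathrm{cf}(u)\ne\emptyset$. These sets are pairwise distinct: of two tuples with the same set, one that starts firing no earlier than the other can be dropped without changing any $H_i$. By the claim, $S$ is consistent. By Lemma B.2, it does not admit $t$. This proves the PTIME bound.

Finally, $G\subseteq G_t$. If $u$ conflicts with a tuple of $G$, then every tuple of $G_t$ above $u$ lies in $G$, by Lemma B.1. By induction, the stages of the elimination in $G$ are the stages in $G_t$ intersected with $G$. Without a crossing, Lemma B.5 bounds their number, so the condition $t\in H(D)$ is first-order. □

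**Proof of Corollary 6.1.** A head-cycle-free program can be turned in polynomial time into a non-disjunctive one with the same stable models (Ben-Eliyahu and Dechter 1994). Stable models of ground non-disjunctive programs can be verified in polynomial time. So either kind of construction puts NeighborhoodSol in NP. With a hinge, this gives NP = coNP.

Without a hinge, guess a subset of $D$ by the rules $\mathit{in}_s\leftarrow\mathit{not}\ \mathit{out}_s$ and $\mathit{out}_s\leftarrow\mathit{not}\ \mathit{in}_s$, for $s\in D$. Build a Boolean circuit for the polynomial-time test of Proposition 4.1, evaluate it by stratified rules, and add a program constraint that requires acceptance. □
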